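\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcO}{\mathcal{O}}
\newcommand{\MS}{M3 \mid prpt \mid C_{\max}}
\newcommand{\opt}{C_{\max}^*}
\title{An FPTAS and a pseudo-polynomial exact algorithm for the three-machine proportionate mixed shop}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a mixed shop, some jobs visit the machines in a common prescribed order and the others may visit them in any order.
The shop is proportionate if every job takes the same time on each machine.
We consider makespan minimization on three machines, $\MS$, which is NP-hard.
Liu et al.\ [arXiv:1809.05745] gave a $4/3$-approximation algorithm.
They also gave fully polynomial-time approximation schemes (FPTASs) for two special cases, and left open whether the general problem has one.
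We show that it does: for every instance with $n$ jobs and every $0<\epsilon\le 1/2$, a $(1+\epsilon)$-approximate schedule can be computed in
$O(n+\min\{n,1/\epsilon\}\,\epsilon^{-2}\log^4(1/\epsilon))$ time.
For integer processing times with machine load $L$, we compute an optimal schedule in $O((n+\log L)L^2)$ time.
Both algorithms come from an exact formula for the optimal makespan.
We also show that a subquadratic exponent of $L$ or of $1/\epsilon$, with polynomial dependence on $n$, would improve on the classical dynamic program for three-way partition.

\medskip\noindent
{\bf Keywords:} Scheduling; mixed shop; proportionate; FPTAS; pseudo-polynomial algorithm
\end{abstract}

\section{Introduction}

An instance of the three-machine proportionate mixed shop problem, $\MS$ in the notation of \cite{GLL79}, consists of machines $M_1,M_2,M_3$ and $n$ jobs.
Each job has a positive {\em size} and needs one uninterrupted operation of that length on every machine.
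The jobs are divided into a set $\mcF$ of {\em flow-shop jobs}, which must follow the route $\langle M_1,M_2,M_3\rangle$, and a set $\mcO$ of {\em open-shop jobs}, whose routes are chosen by the scheduler.
Two operations may not overlap in time if they share a job or a machine.
We seek a schedule of minimum makespan $\opt$.
Let $p$ and $q$ be the largest sizes in $\mcF$ and in $\mcO$, and let $L$ be the sum of all sizes.

With two machines, the mixed shop is solvable in polynomial time for arbitrary processing times \cite{MIN85,Str91}; see \cite{SSW00} for a survey of other variants.
With three machines and proportionate jobs, the pure flow shop is easy \cite{CT81} and the pure open shop is NP-hard \cite{LB87}.
Sevastyanov \cite{Sev19} solved the latter in pseudo-polynomial time.

For $\MS$, Koulamas and Kyparisis \cite{KK15} obtained the approximation ratio $5/3$.
Liu et al.\ \cite{Liu18}, in the work closest to ours, lowered it to $4/3$.
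They designed one FPTAS for the case $p\ge q$ and another for the case $|\mcO|=1$, which they proved NP-hard, and they raised the possibility of an FPTAS for all instances.
Ni and Chen \cite{NC20} continued the study of constant ratios for the open and mixed shops, reaching $13/12$ for the open shop.
The job-shop approximation scheme of Jansen et al.\ \cite{JSS99} extends to partially ordered operations and so gives a PTAS for our problem, but its running time is not polynomial in $1/\epsilon$.
To our knowledge, neither an FPTAS nor a pseudo-polynomial exact algorithm was known for $\MS$.

We provide both, with no restriction on the instance.
For $0<\epsilon\le1/2$, our FPTAS takes $O(n+\min\{n,1/\epsilon\}\,\epsilon^{-2}\log^4(1/\epsilon))$ time.
Up to logarithmic factors, this equals the bound of \cite{Liu18} for the case $p\ge q$, and it is smaller by a factor of $n$ than their bound for the case $|\mcO|=1$.
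For integer sizes, our exact algorithm takes $O((n+\log L)L^2)$ time, so the problem is not strongly NP-hard unless P\,=\,NP.
Running times count arithmetic operations.

The main step is an exact formula for $\opt$.
Either a cyclic schedule of three blocks is optimal, or the optimum is determined by six inequalities.
These describe how the largest open-shop job splits the other jobs on $M_2$, and how the second largest splits them on $M_1$.
The second split has no counterpart in the two cases solved in \cite{Liu18}, and it allows an instance with only three open-shop jobs to encode three-way partition.

Section~\ref{sec:pre} fixes notation and treats cyclic schedules.
Section~\ref{sec:opt} proves the formula.
The exact algorithm is in Section~\ref{sec:exact}, the FPTAS in Section~\ref{sec:fptas}, and the reduction from three-way partition in Section~\ref{sec:hard}.
Section~\ref{sec:end} lists two open questions.

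\section{Preliminaries}\label{sec:pre}

For a job set $A$, let $s(A)$ be its total size and $\mu(A)$ its largest size, with $s(\emptyset)=\mu(\emptyset)=0$.
Put $P=s(\mcF)$.
Let $J_q,J_a,J_b$ be the three largest open-shop jobs, of sizes $q\ge a\ge b$.
If $|\mcO|<3$, we add dummy open-shop jobs of size zero, which impose no constraints.
Parts of a partition may be empty, and $A\setminus J$ stands for $A\setminus\{J\}$.
Clearly $\opt\ge\max\{L,3q\}$.

Reversing time and exchanging $M_1$ with $M_3$ preserves feasibility and the makespan. We call this operation {\em mirroring}.

A {\em block} is a set of jobs processed consecutively, in one fixed order, on the machines under consideration.
Its {\em lag} from $M_i$ to $M_k$ is its start time on $M_k$ minus its start time on $M_i$.
If the lag of a block $A$ is at least $\mu(A)$, then each of its jobs leaves $M_i$ before it starts on $M_k$.

Our lower bounds use a form of the usual critical-path argument for proportionate flow shops (cf.\ \cite{CT81}).
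Suppose that a job $J$ visits $M_i$ before $M_k$ in a feasible schedule.
The {\em chain of $J$ from $M_i$ to $M_k$} consists of
\begin{enumerate}\itemsep0pt
\item the operations on $M_i$ up to and including that of $J$;
\item the operations on $M_k$ from that of $J$ onwards;
\item the operation on $M_i$ of each job that visits $M_i$ before $M_k$, follows $J$ on $M_i$, and precedes $J$ on $M_k$.
\end{enumerate}

\begin{lemma}\label{lem:chain}
The operations of this chain do not overlap in time.
Every job that visits $M_i$ before $M_k$ has at least one operation in the chain.
\end{lemma}
\begin{proof}
Each of the three groups lies on a single machine.
The third group lies between the end of $J$ on $M_i$ and the start of $J$ on $M_k$, and hence between the other two groups.
The second assertion is immediate from the definition.
\end{proof}

In particular, when $i<k$ the chain contains an operation of every flow-shop job.
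Also, a time interval in which a set $A\subseteq\mcF$ is processed on two machines has length at least $s(A)+\mu(A)$, as the chain of a largest job of $A$ shows.

The next construction is the procedure {\sc Proc} of \cite{Liu18}, with open-shop jobs allowed to join the flow-shop block.

\begin{lemma}\label{lem:cyclic}
Let $\{B_1,B_2,B_3\}$ be a partition of the jobs with $\mcF\subseteq B_1$, and let $t_i=\max\{p,q,s(B_i)\}$.
A schedule of makespan at most $t_1+t_2+t_3$ can be built in $O(n)$ time.
\end{lemma}
\begin{proof}
Reserve an interval of length $t_i$ for the block $B_i$ on each machine.
Arrange the intervals as $\langle B_1,B_3,B_2\rangle$ on $M_1$, as $\langle B_2,B_1,B_3\rangle$ on $M_2$, and as $\langle B_3,B_2,B_1\rangle$ on $M_3$.
Any two start times of a block differ by at least $\max\{p,q\}$, and $B_1$ has the flow-shop route.
\end{proof}

Let $\mcO'=\mcO$ if $p\ge q$, and $\mcO'=\mcO\setminus J_q$ otherwise. For $A\subseteq\mcO'$ define
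\[
\gamma(A)=\begin{cases}
P+\max\{p,s(A)\}+\max\{p,L-P-s(A)\}&\text{if }p\ge q,\\
q+\max\{q,s(A)\}+\max\{q,L-q-s(A)\}&\text{if }p<q,
\end{cases}
\qquad \Gamma=\min_{A\subseteq\mcO'}\gamma(A).
\]
Apply Lemma~\ref{lem:cyclic} with $B_2=A$, taking $B_1=\mcF$ in the first case and $B_3=\{J_q\}$ in the second.
This gives the {\em cyclic schedule of $A$}, of makespan at most $\gamma(A)$. Thus $\opt\le\Gamma$.

The first part of the next lemma is implicit in \cite[Section~3]{Liu18}.
The second part extends the route analysis of \cite[Section~6.2]{Liu18} to any number of open-shop jobs.

\begin{lemma}\label{lem:route}
If $p\ge q$, then $\opt=\Gamma$.
If $p<q$, then $J_q$ has the route $\langle M_3,M_2,M_1\rangle$ in every schedule of makespan less than $\Gamma$.
\end{lemma}
\begin{proof}
Let $p\ge q$, and let $J$ be a largest flow-shop job.
In any schedule, let $A\subseteq\mcO$ and $F\subseteq\mcF$ be the jobs preceding $J$ on $M_2$.
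Before $J$ starts on $M_2$, the machine $M_1$ processes $F\cup\{J\}$ and $M_2$ processes $F\cup A$.
This takes time at least $s(F)+\max\{p,s(A)\}$.
Adding $p$ and the mirrored bound for the time after $J$ leaves $M_2$ gives $\gamma(A)$.

Now let $p<q$, and let $J_q$ have a route $\langle M_i,M_j,M_k\rangle$ other than $\langle M_3,M_2,M_1\rangle$.
Then $i<j$ or $j<k$, and by mirroring we may assume $j<k$.
Let $A\subseteq\mcO'$ and $G\subseteq\mcF$ be the jobs following $J_q$ on $M_j$.
After $J_q$ leaves $M_j$, that machine processes $G\cup A$ and $M_k$ processes $G\cup\{J_q\}$.
So the makespan is at least
\[
\max\{q,L-q-s(A)-s(G)\}+q+s(G)+\max\{q,s(A)\}\ \ge\ \gamma(A).\qedhere
\]
\end{proof}

\section{The optimal makespan for the case where $p<q$}\label{sec:opt}

Throughout this section $p<q$. We determine exactly when a makespan $C<\Gamma$ can be achieved.

\subsection{Configurations}

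Let $W=\mcO\setminus\{J_q,J_a\}$ and $W_0=W\setminus J_b$.
A {\em configuration} is a partition $\{F,G_1,G_2\}$ of $\mcF$ together with two subsets $X,Z\subseteq W$, which may intersect. We write
\[
G=G_1\cup G_2,\qquad Y=W\setminus X,\qquad V=W\setminus Z.
\]
The letters $f,g,g_1,g_2,v,w,w_0,x,y,z$ denote the total sizes of the corresponding sets.
The intended meaning is that $J_a$, $X$ and $F$ precede $J_q$ on $M_2$, while $F$, $V$ and $G_1$ precede $J_a$ on $M_1$. Put
\[
\alpha=\max\{a,\ f+v+g_1\},\qquad \theta=\max\{q+2a+b,\ 2q+2b\},
\]
and note that $\theta\le 2q+2a$. For a number $C$, consider the conditions
\begin{gather}
\max\{q,\,a+x+f,\,f+\mu(F)\}+q+\max\{q,\,y+g,\,g+\mu(G)\}\le C,\tag{C1}\\
\alpha+a+g_2+z+q\le C,\tag{C2}\\
\alpha+2a+g\le C,\tag{C3}\\
P+\mu(F)+2a+x\le C,\tag{C4}\\
P+p+a+2b\le C\quad\text{and}\quad J_b\in V,\tag{C5}\\
\alpha+a+g_2+\mu(G)+b\le C.\tag{C6}
\end{gather}
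The configuration {\em certifies} $C$ if it satisfies
\begin{itemize}\itemsep0pt
\item (C1) in all cases,
\item (C2)--(C4) when $C<2q+2a$, and
\item (C5) and (C6) when $C<\theta$.
\end{itemize}

Condition (C1) depends only on $F$ and $X$.
It says that there are numbers $S$ and $T$ with $S+q+T=C$ that are at least its first and its second maximum, respectively.
We call such a pair $(S,T)$ {\em admissible}. Once $C$ is fixed, we use the abbreviations
\[
\sigma=C-L,\qquad U=C-2q,\qquad d=q-a,\qquad e=U-a,\qquad h=d+e.
\]

\begin{lemma}\label{lem:facts}
Suppose that $C<\Gamma$, that {\rm(C1)} holds, and that $(S,T)$ is admissible. Then $\sigma\ge0$, and the following hold.
\begin{enumerate}\itemsep0pt
\item[\rm(a)] No subset of $\mcO'$ has total size in $[q-\sigma,U]$.
\item[\rm(b)] $S,T\in[q,U]$; \ $\mu(F)\le S-f\le a+x+\sigma<q$; \ and $\mu(G)\le T-g\le y+\sigma<q$.
\end{enumerate}
If $C<2q+2a$, then also:
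\begin{enumerate}\itemsep0pt
\item[\rm(c)] $0<d\le e<a$; \ $2d\le h<q$; \ $C=q+2a+h$; \ and $P+w+\sigma=q+e$.
\item[\rm(d)] $x+\sigma<d\le f+x+\sigma$ and $f+x\le e$.
\item[\rm(e)] No subset of $W$ has total size in $[d-\sigma,e]$. Moreover, $w_0+\sigma<d$ or $P+b<q$.
\item[\rm(f)] {\rm(C2)} is equivalent to $g_2+z\le h$, and {\rm(C4)} to $\mu(F)\le d+y+\sigma$.
The inequality in {\rm(C5)} is equivalent to $p+b\le q+w_0+\sigma$.
If $G_1=\emptyset$, then {\rm(C2)} implies {\rm(C3)}.
\end{enumerate}
If $C<\theta$, then also:
\begin{enumerate}
\item[\rm(g)] $b>h$ or $2b>U$. Furthermore, $b>e$ and $J_b\in Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (C1), $C\ge\max\{3q,L\}$.
Since $\gamma(A)=\max\{3q,L,2q+s(A),L+q-s(A)\}$, a set $A$ violating (a) would have $\gamma(A)\le C<\Gamma$.

We have $S,T\ge q$ and $S+T=U+q$, so $S,T\le U$.
Hence $a+x\le U$ and $y\le U$, and by (a) both are less than $q-\sigma$.
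The nonnegative numbers $S-f-a-x$ and $T-g-y$ sum to $\sigma$. This gives (b).

The inequality $C<2q+2a$ means $e<a$. Together with $a<q\le U$ and the definitions, this gives (c).
Part (d) follows from (b) and $a+x+f\le S\le U$.
The first claim of (e) is (a) for sets containing $J_a$.
Thus $w_0+\sigma<d$ or $w_0>e$, and in the latter case $P+b<q$ by (c).
Part (f) follows by substitution, using $f+v+g_1+a+g_2+z+q=L\le C$ and $a\le q$.

Finally, the first claim of (g) restates $C<\theta$.
It implies $b>d$, because $h\ge d$ and $U>2d$.
Hence $b>e$ by (e), and $J_b\notin X$ by (d).
\end{proof}

In the rest of this section, (a)--(g) refer to the parts of Lemma~\ref{lem:facts}.

\subsection{From a schedule to a configuration}

Fix a schedule of makespan $C<\Gamma$.
By Lemma~\ref{lem:route}, $J_q$ has the route $\langle M_3,M_2,M_1\rangle$.
After mirroring if necessary, $J_a$ precedes $J_q$ on $M_2$.
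Let $F\subseteq\mcF$ and $X\subseteq W$ be the other jobs preceding $J_q$ on $M_2$.
Let $S$ be the start time of $J_q$ on $M_2$, and let $T=C-q-S$.

By time $S$, the job $J_q$ has been processed on $M_3$, the set $\{J_a\}\cup X\cup F$ on $M_2$, and the set $F$ on both $M_1$ and $M_2$.
The mirrored statements hold after time $S+q$.
Therefore (C1) holds, $(S,T)$ is admissible, and Lemma~\ref{lem:facts} applies.

\begin{lemma}\label{lem:second}
If $C<2q+2a$, then $J_a$ has the route $\langle M_2,M_1,M_3\rangle$.
On $M_1$ it follows all of $F$ and precedes $J_q$.
Moreover, $P+\mu(F)+2a\le C$.
\end{lemma}
\begin{proof}
Since $C<3q+a$, the job $J_a$ follows $J_q$ on $M_3$ and precedes it on $M_1$.
So its operation on $M_3$ starts no earlier than $q$, and its other two operations end by $C-q$.
The interval $[q,C-q]$ has length $U<2a$, and hence $M_3$ is the last machine of $J_a$.
As $S\le U<2a$, its first machine is $M_2$.
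Thus $J_a$ leaves $M_1$ no earlier than $2a>S$, whereas all of $F$ leaves $M_1$ by time $S$.

By (d), $F\ne\emptyset$. Let $J$ be a largest job of $F$. There are three possibilities.
\begin{itemize}\itemsep0pt
\item $J$ precedes $J_a$ on $M_2$. The chain of $J$ from $M_1$ to $M_2$ contains operations of $J_a$ and $J_q$.
\item $J$ follows $J_a$ on $M_2$ and precedes it on $M_3$. The chain of $J$ from $M_2$ to $M_3$ contains two operations of $J_a$.
\item $J$ follows $J_a$ on $M_3$. The chain of $J_a$ from $M_1$ to $M_3$ contains two operations of $J$.
\end{itemize}
In each case the chain has total length at least $P+\mu(F)+2a$.
\end{proof}

\begin{lemma}\label{lem:third}
If $C<\theta$, then $J_b$ visits $M_1$ before $M_3$, and $P+p+a+2b\le C$.
\end{lemma}
\begin{proof}
By (g), $3q+b>3q+e=C+d>C$. So $J_b$ follows $J_q$ on $M_3$ and precedes it on $M_1$.
Suppose that $J_b$ visits $M_3$ before $M_1$. Then $C\ge2q+2b$.
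If $J_b$ follows $J_a$ on $M_1$, then $C\ge 2a+b+q$.
If it precedes $J_a$ on $M_1$, then $C\ge q+2b+a+q\ge 2a+b+q$.
Either way $C\ge\theta$, a contradiction.

Thus $J_a$ and $J_b$ both visit $M_1$ before $M_3$, and by (g) they lie on opposite sides of $J_q$ on $M_2$.
Using only these facts and $a,b\le q$, we show that
\begin{equation}\label{eq:sym}
C\ge P+p+a+b+\min\{a,b\}.
\end{equation}
Let $J$ be a largest flow-shop job.
The facts used and the bound \eqref{eq:sym} are unchanged if we mirror the schedule and exchange the names $J_a$ and $J_b$.
So we may assume that $J$ precedes $J_q$ on $M_2$.

Suppose that $J_a$ or $J_b$ precedes $J$ on $M_1$, or that $J_a$ follows $J$ on $M_2$.
Then the chain of $J$ from $M_1$ to $M_2$ contains the operations of $J_q$ and $J_b$ on $M_2$, and one more operation of $J_a$ or $J_b$. This gives \eqref{eq:sym}.

Otherwise both jobs follow $J$ on $M_1$, and $J_a$ precedes $J$ on $M_2$.
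If both follow $J$ on $M_3$, the chain of $J$ from $M_2$ to $M_3$ has length at least $P+p+2a+b$.
If one of them, say $J'$, precedes $J$ on $M_3$, take the chain of $J'$ from $M_1$ to $M_3$.
It contains two operations of each of $J$ and $J'$, and at least one operation of the other job in $\{J_a,J_b\}$. Again \eqref{eq:sym} follows.
\end{proof}

\begin{lemma}\label{lem:nec}
If there is a schedule of makespan $C<\Gamma$, then some configuration certifies $C$.
\end{lemma}
\begin{proof}
Take $F$ and $X$ as above. If $C\ge2q+2a$, any choice of the other sets will do.
Let $C<2q+2a$.
We first choose $G_1,G_2,Z$ so that (C2) and (C3) hold, as well as (C5) and (C6) if $C<\theta$.
The inequality in (C5) is supplied by Lemma~\ref{lem:third}.

\smallskip
{\em Case 1: $g\le e$.}
Set $G_1=\emptyset$ and $G_2=G$. Set $Z=\emptyset$ if $P+b<q$, and $Z=W_0$ otherwise.
Then $J_b\in V$, and $z<d$ by (e). So $g_2+z\le h$, and (C2) and (C3) hold by (f).

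Let $C<\theta$. If $P+b<q$, then (C6) follows from (C2).
Otherwise $V=\{J_b\}$ and $w_0+\sigma<d$.
If $\alpha=f+b$, then (C6) follows from (C5).
If $\alpha=a$, then (C5) and (f) give $\mu(G)+b<q+d$, so the left side of (C6) is less than $2a+e+q+d=C$.

\smallskip
{\em Case 2: $g>e$.}
All of $G$ follows $J_a$ on $M_3$.
Indeed, otherwise $M_3$ would process $G\cup\{J_a\}$ after time $S+q$, giving $g+a\le T\le U$.
Let $G_2$ be the jobs of $G$ that follow $J_a$ on $M_1$.
Let $Z$ be the jobs of $W$ that follow $J_a$ on $M_1$, except that $J_b$ is left out if $C<\theta$.

The job $J_a$ leaves $M_1$ no earlier than $2a$.
So the jobs after it on $M_1$, other than $J_q$, have total size at most $h$. This gives (C2).
The three operations of $J_a$, followed by $G$ on $M_3$, give $3a+g\le C$.
The chain of $J_a$ from $M_1$ to $M_3$ contains $F\cup G_1$ on $M_1$ and $G$ on $M_3$.
It also contains an operation of every job in $V$; for $J_b$ with $C<\theta$, this uses Lemma~\ref{lem:third}.
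Hence $f+g_1+v+2a+g\le C$, and (C3) holds.

Let $C<\theta$, and let $J$ be a largest job of $G$.
If $\mu(G)+b\le q$, then (C6) follows from (C2).
If $J\in G_1$, then (C6) follows from (C3).
So suppose that $J\in G_2$ and $\mu(G)+b>q$.
As $q>h$, the job $J_b$ must precede $J_a$ on $M_1$.
Hence $J_a$ starts on $M_1$ no earlier than $\alpha$.
Also $P+b>q$, so $w_0+\sigma<d$ by (e).

If $J_b$ preceded $J$ on $M_2$, the chain of $J$ from $M_2$ to $M_3$ would give $P+\mu(G)+a+q+b\le C$.
That would mean $\mu(G)\le w_0+\sigma<d\le q-b$, a contradiction.
Thus $J_b$ follows $J$ on $M_2$.
In the chain of $J$ from $M_1$ to $M_2$, the operations of $G_2$ and the operation of $J_b$ on $M_2$ have total length at least $g_2+\mu(G)+b$.
They all take place after time $\alpha+a$, which proves (C6).

\smallskip
It remains to ensure (C4). If $\mu(F)\le d$, it holds by (f).
Otherwise reset $X=\emptyset$, so that (C4) is given by Lemma~\ref{lem:second}.
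Since $d<\mu(F)\le f\le e<a$, the first maximum in (C1) drops from $a+x+f$ to $a+f$, and the second grows by at most $x$.
So (C1) is preserved. No other condition involves $X$.
\end{proof}

\subsection{A schedule for the case where $C\ge 2q+2a$}

In the schedules displayed below, the jobs within one pair of angle brackets are processed without idle time.

\begin{lemma}\label{lem:light}
If $2q+2a\le C<\Gamma$, then a configuration satisfying {\rm(C1)} can be turned into a schedule of makespan at most $C$ in $O(n)$ time.
\end{lemma}
\begin{proof}
Fix an admissible pair $(S,T)$.
List $\mcO'$ with $J_a$ first.
Let $R$ be the shortest nonempty prefix of total size at least $U-q$, or $R=\mcO'$ if there is none.
Put $r=s(R)\ge a$. We claim that
\begin{equation}\label{eq:R}
r+a\le U.
\end{equation}
If $R=\{J_a\}$, this is the hypothesis.
Otherwise $a<U-q$, so the prefix sums cannot jump over the interval in (a), and $s(\mcO')<q$.
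If the last job of $R$ has size $t$, then $r+a<U-q+t+a<U$.

Let $X^+=X\cup\{J_a\}$ and $\lambda=q+r+\sigma$. We have
\begin{equation}\label{eq:lam}
\lambda\ge S-f+\mu(F)\qquad\text{and}\qquad\lambda\ge T-g+\mu(G).
\end{equation}
If $r\ge U-q$, this follows from $\lambda\ge U\ge S,T$. If $R=\mcO'$, it follows from (b) and $p<q$.

Put $A=X^+\setminus R$ and $B=Y\setminus R$.
The facts we use are symmetric in $(X^+,F,S)$ and $(Y,G,T)$, so we may assume $\mu(A)\ge\mu(B)$.
We choose $G'\subseteq G$ such that
\begin{equation}\label{eq:G}
s(G')\le q\qquad\text{and}\qquad f+s(B)+s(G')\ge\mu(A).
\end{equation}
If $g\le q$, take $G'=G$. By (b) and \eqref{eq:R},
\[
f+s(B)+g=U+q-\sigma-r-s(A)>U-r\ge a.
\]
If $g>q$, then $s(\mcO')=U+q-\sigma-P<U$.
So $s(\mcO')<q$ by (a), and $\mu(A)\le q/2$ because $J_a\notin A$.
Take $G'$ with $q/2\le s(G')\le q$: use one job of size at least $q/2$ if there is one, and add jobs greedily otherwise.

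With $G''=G\setminus G'$, the schedule is
\[
\begin{array}{ll}
M_1:&\langle F,B,G',A,G''\rangle\text{ from }0\text{ to }C-\lambda;\quad \langle R,J_q\rangle\text{ ending at }C;\\[2pt]
M_2:&\langle A,X^+\cap R\rangle\text{ from }0;\quad\langle F,J_q,G',G''\rangle\text{ from }S-f;\quad\langle Y\cap R,B\rangle\text{ ending at }C;\\[2pt]
M_3:&\langle J_q,R\rangle\text{ from }0;\quad\langle F,B,A,G',G''\rangle\text{ from }\lambda\text{ to }C.
\end{array}
\]
No machine has an overlap, since $(S,T)$ is admissible and $\sigma\ge0$.
We check the jobs, using (b) and \eqref{eq:R}--\eqref{eq:G}.
\begin{itemize}\itemsep0pt
\item The operations of $J_q$ are disjoint because $S,T\ge q$.
\item Along the flow-shop route, $F$ has lags $S-f$ and $\lambda-(S-f)$. Both are at least $\mu(F)$.
\item Along the same route, $G'$ and $G''$ have lags at least $\lambda-(T-g)$ and $T-g$. Both are at least $\mu(G)$.
\item Along $\langle M_2,M_1,M_3\rangle$, the block $A$ has lags $f+s(B)+s(G')\ge\mu(A)$ and $\lambda-s(G')\ge a$.
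\item Along $\langle M_1,M_3,M_2\rangle$, the block $B$ has lags $\lambda\ge q$ and $s(A)+g\ge\mu(B)$.
\item $R$ has lag $U-r\ge a$ from $M_3$ to $M_1$. On these machines it lies inside $[q,C-q]$, and on $M_2$ it lies outside this interval.\qedhere
\end{itemize}
\end{proof}

\subsection{A schedule for the case where $C<2q+2a$}

We first give a construction that needs three extra properties, and then show how to obtain them.
In this subsection $\lambda=q+z+\sigma$.

\begin{lemma}\label{lem:build}
Let $C<\min\{\Gamma,2q+2a\}$. Suppose that a configuration satisfies {\rm(C1)--(C4)}, property {\rm(I)}, one of {\rm(IIa)--(IIc)}, and one of {\rm(IIIa), (IIIb)}:
\[
\begin{array}{ll}
\mathrm{(I)}& z+\mu(Z)\le U;\\[4pt]
\mathrm{(IIa)}& f+\mu(V)\le\lambda;\\
\mathrm{(IIb)}& \mu(F)+a+x\le\lambda;\\
\mathrm{(IIc)}& \mu(F)+v\le a;\\[4pt]
\mathrm{(IIIa)}& \alpha+a+g_2+\mu(G_2)+\max\{y,\mu(G)\}\le C;\\
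\mathrm{(IIIb)}& J_b\in V\cap Y,\quad b\ge\max\{d,\mu(G)\},\quad g+b\le q.
\end{array}
\]
Then a schedule of makespan at most $C$ can be built in $O(n)$ time.
\end{lemma}
\begin{proof}
Fix an admissible pair $(S,T)$, one valid alternative of (II), and one of (III).
Order $V$ with $V\cap X$ first, and with $J_b$ last if $J_b\in V\cap Y$.
Let $Y_1=\emptyset$ under (IIIa), and $Y_1=(V\cap Y)\setminus J_b$ under (IIIb).
List $Y_2=Y\setminus Y_1$ as $Y\cap Z$ followed by $Y_2\cap V$ in the order of $V$.
For $\eta=\max\{s(Y_2),\mu(G)\}$ we have
\begin{equation}\label{eq:eta}
s(Y_1)+g+\eta\le T\qquad\text{and}\qquad \alpha+a+g_2+\mu(G_2)+\eta\le C.
\end{equation}
This is clear under (IIIa).
Under (IIIb), $\eta=s(Y_2)\le b+z$.
So the first inequality reads $y+g\le T$, and the second follows from $\mu(G_2)+\eta\le q+z$ and (C2).

Under (IIa) the schedule is
\[
\begin{array}{ll}
M_1:&\langle F,V,G_1\rangle\text{ from }0;\quad\langle J_a,G_2\rangle\text{ from }\alpha;\quad\langle Z,J_q\rangle\text{ ending at }C;\\[2pt]
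M_2:&\langle J_a,X,F\rangle\text{ from }0;\quad\langle J_q,Y_1\rangle\text{ from }S;\\
&\langle G_1,G_2\rangle\text{ ending at }C-\eta;\quad \langle Y_2\rangle\text{ ending at }C;\\[2pt]
M_3:&\langle J_q,Z\rangle\text{ from }0;\quad\langle V,F,J_a,G_1,G_2\rangle\text{ from }\lambda\text{ to }C.
\end{array}
\]
Under (IIb) we exchange $V$ and $F$ on $M_3$. Under (IIc) we exchange them on $M_1$ instead.
No machine has an overlap, by (C2), \eqref{eq:eta} and admissibility. We check the jobs.
\begin{itemize}\itemsep1pt
\item The operations of $J_q$ are disjoint because $S,T\ge q$. Those of $J_a$ are disjoint by $\alpha\ge a$ and (C3).

\item $Z$ has lag $U-z\ge\mu(Z)$ from $M_3$ to $M_1$, and on these machines it lies inside $[q,C-q]$.
On $M_2$ it is part of $X\cup Y_2$, which lies outside this interval by (b).

\item $G_1$ leaves $M_1$ by time $\alpha\le C-q-a=q+e<S+q$, before it starts on $M_2$.
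The lag of $G_2$ from $M_1$ to $M_2$ is at least $\mu(G_2)$ by \eqref{eq:eta}.
Both blocks have lag $\eta\ge\mu(G)$ from $M_2$ to $M_3$.

\item Under (IIa) and (IIb), $F$ leaves $M_1$ at time $f<a$, before it starts on $M_2$.
Under (IIc), its lag from $M_1$ to $M_2$ is $a+x-v\ge\mu(F)$.
Its lag from $M_2$ to $M_3$ is $\lambda-a-x\ge\mu(F)$ under (IIb).
Otherwise that lag is $\lambda+v-a-x=d+y+\sigma$, which is at least $\mu(F)$ by (C4) and (f).

\item The lag of $V$ from $M_1$ to $M_3$ is $\lambda-f\ge\mu(V)$ under (IIa), and $\lambda\ge q$ otherwise.
\end{itemize}
Only the operations of $V$ on $M_2$ remain.
The set $V\cap X$ leaves $M_1$ by time $f+x<a$, is processed on $M_2$ within $[a,q]$, and starts on $M_3$ no earlier than $q$.
The block $Y_2\cap V$ leaves $M_3$ by time $C-a$ and leaves $M_2$ at time $C$, so its lag from $M_3$ to $M_2$ is at least $a$.
Finally, if $Y_1\ne\emptyset$, then (IIIb) is in force and $T-g<q\le a+b$.
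So $Y_1$ leaves $M_3$ by time $C-g-a-b<S+q$, before it starts on $M_2$.
\end{proof}

\begin{lemma}\label{lem:repair}
A configuration certifying $C<\min\{\Gamma,2q+2a\}$ can be changed, in $O(n)$ time, into one that satisfies the hypotheses of Lemma~\ref{lem:build}.
\end{lemma}
\begin{proof}
Fix an admissible pair $(S,T)$.
If $T-g_1\ge q$, move all of $G_1$ into $F$ and replace the pair by $(S+g_1,T-g_1)$.
The new pair is admissible.
The only requirement that is not immediate is $f+\mu(F)\le S$, and it holds because the new values satisfy $a+x+f\le S\le U$, whence $\mu(F)\le e<a$.
Condition (C4) is preserved, since the moved jobs have size at most $y+\sigma$ by (b).
As $\alpha$ is unchanged, the other conditions are preserved too.
After the move, $g=g_2\le h$.
We may therefore assume that $g\le h$ or $T-g_1<q$.

Note that (C2) implies (IIIa) whenever
\begin{equation}\label{eq:easy}
\mu(G_2)+\max\{y,\mu(G)\}\le q.
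\end{equation}
Note also that (C1) and (C4) are unaffected by changes that keep $F$ and $X$ fixed. There are four cases.

\smallskip
{\em Case 1: $g>h$.} We change nothing.
By (c), $f+w+\sigma<a$, so (IIa) holds.
The left side of \eqref{eq:easy} is at most $g_2+T-g=T-g_1<q$, so (IIIa) holds.
If $\mu(Z)\le d$, then $z+\mu(Z)<a+d\le U$.
Otherwise, by (d), a largest job of $Z$ belongs to $Y$, and $y<a-(f+x+\sigma)\le a-d$.
Then $z+\mu(Z)<h+a-d=U$. So (I) holds.

\smallskip
{\em Case 2: $g\le h$ and $w\le e$.} Again we change nothing.
By (e), $w+\sigma<d$.
Property (I) follows from $2w<q$, and (IIa) from $f+w<e+d<q$.
By (b), $\mu(G)\le y+\sigma<d$, so \eqref{eq:easy} holds.

\smallskip
{\em Case 3: $g\le h$, $w>e$ and $C\ge\theta$.} Here $b\le h$ and $2b\le U$.
List $W$ with $J_b$ first.
The prefix sums jump over the interval in (e), so $b>e-d$.
Reset $G_1=G$ and $G_2=\emptyset$, and let $Z$ be the shortest nonempty prefix with $z\ge g-d$.
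It exists because $w>e\ge g-d$.

We claim that $z\le h$ and $z+b\le U$. This is clear if $Z=\{J_b\}$.
Otherwise $b<g-d\le e$, so $b<d$ by (e).
If the last job of $Z$ has size $t$, then $z<g-d+t<g\le h$, and by (c),
\[
z+b<g-d+t+b\le g-d+w\le q+e-d=U.
\]
The claim gives (C2) and (I).
Condition (C3) holds because $3a+g\le q+2a+h=C$ and $(f+v+g)+2a+g=L+g-d-z\le L$.
Property (IIb) holds because $\mu(F)+a+x\le a+e=q+e-d<q+b\le\lambda$.
Finally, \eqref{eq:easy} holds by (b), since $G_2=\emptyset$.

\smallskip
{\em Case 4: $g\le h$ and $C<\theta$.}
By (g) and (C5), $b>e\ge d$ and $J_b\in V\cap Y$.
Also $\mu(G)<b$, since either $b>h\ge g$ or $2b>U\ge T\ge2\mu(G)$.

If $P+b<q$, reset $G_1=Z=\emptyset$ and $G_2=G$.
Then (C2) and (C3) hold by (f), and (I), (IIa) and (IIIb) are immediate.

By (e), we may now assume $w_0+\sigma<d$.
We will keep $Z\subseteq W_0$, so (I) will always hold.
We first obtain (II) and then (III).

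If $f+b\le q$, then (IIa) already holds.
If $f+b>q$, reset $G_1=\emptyset$, $G_2=G$ and $Z=W_0$.
If moreover $\mu(F)>\max\{d,a-b\}$, keep one largest job in $F$ and move the rest of $F$ into $G_2$.
The moved jobs have size at most $e$, so we still have $\mu(G)<b\le y$.
After such a move, the first maximum in (C1) is $a+x+f\le U$ and the second is $\max\{q,y+g\}$.
Hence (C1) is preserved, and (C4) is unchanged.

With or without this last move, the reset configuration has $V=\{J_b\}$ and $\alpha=f+b$.
So the left side of (C2) equals $L$, condition (C3) follows by (f), and (C6) follows from (C5).
One alternative of (II) now holds:
\begin{itemize}\itemsep0pt
\item If $\mu(F)\le d$, then (IIb) holds, and it does so for every choice of $X\subseteq W_0=Z$.
\item If $\mu(F)\le a-b$, then (IIc) holds.
\item Otherwise $F$ is a single job, and (C5) and (f) give $f+b\le q+w_0+\sigma=\lambda$, which is (IIa).
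\end{itemize}

At this point (C1)--(C6), (I) and (II) hold, and $\mu(G)<b$.
If $g+b\le q$, then (IIIb) holds and we are done.
Otherwise reset $X=W_0$, so that $Y=\{J_b\}$.
The second maximum in (C1) drops from $y+g$ to $b+g$, and the first grows by at most the same amount.
So (C1) is preserved.
Condition (C4) holds by (f), since $\mu(F)\le e<b$.
The only alternative of (II) that involves $X$ is (IIb), and where we used it we allowed any $X\subseteq W_0$.
Finally, now $\max\{y,\mu(G)\}=b$, so (C6) implies (IIIa).
\end{proof}

A configuration that certifies $C$ also certifies every larger number.
The least number it certifies is its {\em value}
\begin{equation}\label{eq:phi}
\Phi=\max\bigl\{\Phi_1,\ \min\{2q+2a,\Phi_2\},\ \min\{\theta,\Phi_3\}\bigr\}.
\end{equation}
Here $\Phi_1$ is the left side of (C1), and $\Phi_2$ is the largest left side in (C2)--(C4).
The term $\Phi_3$ is the larger left side in (C5) and (C6) if $J_b\in V$, and is $\infty$ otherwise.
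Let $\Phi^*$ be the least value of a configuration.

\begin{theorem}\label{thm:formula}
If $p\ge q$, then $\opt=\Gamma$. If $p<q$, then $\opt=\min\{\Gamma,\Phi^*\}$, and a configuration of value $C<\Gamma$ can be turned into a schedule of makespan at most $C$ in $O(n)$ time.
\end{theorem}
\begin{proof}
The first statement is in Lemma~\ref{lem:route}.
For $p<q$, the conversion is given by Lemma~\ref{lem:light} if $C\ge2q+2a$, and by Lemmas~\ref{lem:build} and~\ref{lem:repair} otherwise.
Together with the cyclic schedules, it shows that $\opt\le\min\{\Gamma,\Phi^*\}$.
Lemma~\ref{lem:nec} gives the reverse inequality.
\end{proof}

\section{A pseudo-polynomial exact algorithm for $\MS$}\label{sec:exact}

If $\mcF=\emptyset$, the left side of (C1) equals $\gamma(Y)$, so $\opt=\Gamma$.
Configurations are therefore needed only when $0<p<q$.

The value of a configuration depends only on its {\em flow part} $(f,g_1,\mu(F),\mu(G))$, its {\em open part} $(x,z)$, and a bit $\beta$ recording whether $J_b\in Z$.
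Indeed, $g=P-f$, $g_2=P-f-g_1$, $y=w-x$ and $v=w-z$.
With these substitutions, \eqref{eq:phi} defines $\Phi$ for arbitrary real values of the six numerical arguments.

\begin{lemma}\label{lem:phi}
The function $\Phi$ has the following properties.
\begin{enumerate}\itemsep0pt
\item[\rm(i)] It is nondecreasing in the arguments $\mu(F)$ and $\mu(G)$.
If each numerical argument changes by at most $\delta$, then $\Phi$ changes by at most $6\delta$.
\item[\rm(ii)] Fix $C$ and $\beta$. Given $O(N^2)$ flow parts, and a set of open parts on a regular $N\times N$ grid, we can find a pair with $\Phi\le C$, or determine that there is none, in $O(N^2)$ time.
\end{enumerate}
\end{lemma}
\begin{proof}
Monotonicity is clear.
In (i), $\alpha$ changes by at most $3\delta$, $g_2$ by at most $2\delta$, and each of $g,y,v$ by at most $\delta$.
So each left side in (C1)--(C6) changes by at most $6\delta$.

For (ii), fix a flow part.
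The left sides of (C1) and (C4) are convex functions of $x$ alone, and the other left sides are convex functions of $z$ alone.
Each has a constant number of linear pieces.
Hence the points $(x,z)$ with $\Phi\le C$ form a product of two intervals, computable in constant time.
A two-dimensional table of prefix counts tells in constant time whether this rectangle contains a given open part.
For the first successful flow part, we find the open part by scanning the grid.
\end{proof}

\begin{theorem}\label{thm:exact}
For integer sizes, $\MS$ can be solved exactly in $O((n+\log L)L^2)$ time.
\end{theorem}
\begin{proof}
The subset-sum dynamic program finds a set $A$ with $\gamma(A)=\Gamma$ in $O(nL)$ time.
Its cyclic schedule is optimal unless $0<p<q$, which we now assume.

For each $\beta$, compute all attainable open parts in $\{0,\ldots,L\}^2$ by adding the jobs of $W$ one at a time.
Next, consider the two choices of which side, $F$ or $G$, receives a fixed largest flow-shop job.
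That side has maximum size $p$.
For every attainable pair $(f,g_1)$, compute the least possible maximum size on the other side, again adding one job at a time.
By monotonicity, these flow parts suffice to attain $\Phi^*$.
Every job has at most four placements, so all the tables take $O(nL^2)$ time.

The number $\Phi^*$ is an integer of order $O(L)$.
Binary search with Lemma~\ref{lem:phi}(ii) finds it in $O(L^2\log L)$ time, and backtracking in the tables gives a configuration of this value.
If $\Phi^*<\Gamma$, we apply Theorem~\ref{thm:formula}. Otherwise we return the cyclic schedule of $A$.
\end{proof}

\section{An FPTAS for $\MS$}\label{sec:fptas}

Fix $0<\epsilon\le1/2$ and put $\delta=\epsilon L/29$.
We replace the exact tables by approximate ones, using two standard tools: grouping small jobs (see, e.g., \cite{FJM08}) and rounded divide-and-conquer convolution (see, e.g., \cite{MWW19}).
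Distances between vectors are measured in the maximum norm.

\subsection{Approximate tables}

A {\em labeling} of a job set gives each job a label in $\{0,1\}^2$.
Its {\em sum} is the sum of the labels, weighted by the job sizes. We label three sets.
\begin{itemize}\itemsep0pt
\item In $\mcO'$, the labels $(1,0)$ and $(0,0)$ encode a subset $A$, and the sum is $(s(A),0)$.
\item In $W$, the two coordinates encode membership in $X$ and $Z$, and the sum is $(x,z)$.
\item In $\mcF$, the labels $(1,0),(0,1),(0,0)$ encode $F,G_1,G_2$, and the sum is $(f,g_1)$.
\end{itemize}
In each set separately, greedily pack the jobs of size at most $\delta$ into {\em bundles} of total size at most $2\delta$, so that all bundles but one have total size more than $\delta$.
The job $J_b$ is never bundled.
The bundles and the remaining jobs are called {\em items}.
Each set has $O(\min\{n,1/\epsilon\})$ items.
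A labeling of the items induces a labeling of the jobs.

\begin{lemma}\label{lem:bundle}
For every labeling of the jobs, there is a labeling of the items that uses no new label, agrees with it on the unbundled jobs, and has a sum within $2\delta$ of its sum.
\end{lemma}
\begin{proof}
Order the labels as $(1,0),(1,1),(0,1),(0,0)$.
Let $c_j$ be the total size of the bundled jobs carrying one of the first $j$ labels.
Place the bundles end to end starting at $0$, and let $c'_j$ be the last bundle boundary not exceeding $c_j$.
Give the $j$th label to the bundles between $c'_{j-1}$ and $c'_j$.
The contribution of the bundled jobs changes from $(c_2,c_3-c_1)$ to $(c'_2,c'_3-c'_1)$, and $0\le c_j-c'_j\le2\delta$ for all $j$.
\end{proof}

\begin{lemma}\label{lem:table}
Consider one of the three sets, with $k$ items, and let each item have a set of permitted labels.
There is a table of points on a regular $N\times N$ grid, $N=O(\epsilon^{-1}\log(1/\epsilon))$, with the following properties.
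\begin{enumerate}\itemsep0pt
\item[\rm(i)] The sum of every permitted labeling of the items is within $\delta$ of a table point.
\item[\rm(ii)] From any table point, a permitted labeling whose sum is within $\delta$ of it can be recovered in $O(kN^2)$ time.
\item[\rm(iii)] The table can be built in $O(kN^2\log N)$ time. If the permitted labels of one item change, it can be updated in $O(N^2\log^2N)$ time.
\end{enumerate}
\end{lemma}
\begin{proof}
Put the items at the leaves of a balanced binary tree of height $H=O(\log(1/\epsilon))$, adding empty items if needed so that $H\ge1$.
Let $\rho=\delta/(2HL)$.
A leaf stores the at most four sums permitted for its item, and a node of total size zero stores the origin.
An internal node whose items have total size $t>0$ rounds the coordinates of its children's points down to multiples of $\rho t$.
It then stores all sums of one rounded point from each child.
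These sums lie in $[0,t]^2$, on a grid with $N=O(1/\rho)$ points per side.
They are computed by one two-dimensional fast Fourier convolution in $O(N^2\log N)$ time.
The table is the set stored at the root.

Following a permitted labeling up the tree produces a table point, and every table point arises in this way.
A node of total size $t$ adds an error of at most $2\rho t$, so the total error is at most $2\rho HL=\delta$.
To recover a labeling, descend from the root.
At each node, scan the rounded points of one child and look up the required difference among those of the other.
An update recomputes only the at most $H$ ancestors of one leaf.
\end{proof}

A flow part also contains the two maxima $\mu(F)$ and $\mu(G)$.
To control them, sort the $k$ items of $\mcF$ by the sizes of their largest jobs, $p=m_1\ge\cdots\ge m_k$, and put $m_{k+1}=0$.
For each $i=1,\ldots,k$ we define two {\em patterns}:
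\begin{itemize}\itemsep0pt
\item the first $i$ items must go to $F$, and the {\em bounds} are $(p,m_{i+1})$;
\item the first $i$ items must go to $G_1$ or $G_2$, and the bounds are $(m_{i+1},p)$.
\end{itemize}
In a labeling obeying a pattern, $\mu(F)$ and $\mu(G)$ are at most the respective bounds.
Conversely, every labeling of the items obeys a pattern whose bounds equal $(\mu(F),\mu(G))$: take the longest initial run of items that lies entirely in $F$ or entirely in $G$.

A {\em candidate} consists of a pattern, a point $(f,g_1)$ in the table of $\mcF$ for that pattern, a bit $\beta$, and a point $(x,z)$ in the table of $W$ for that bit.
Its value is given by $\Phi$, with the bounds of the pattern in place of $\mu(F)$ and $\mu(G)$.

\subsection{The algorithm and its analysis}

Figure~\ref{fig:alg} describes the algorithm.
In Step~1 we regard $\gamma$ as a function of the real number $s(A)$.

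\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
{\sc Algorithm Mixed}$(\epsilon)$:
\begin{enumerate}\itemsep1pt
\item Build the table of $\mcO'$, choose a point minimizing $\gamma$, and recover a set $A$ from it.
If $p\ge q$ or $\mcF=\emptyset$, return the cyclic schedule of $A$.
\item Build the table of $W$ for each $\beta$, and the table of $\mcF$ for each pattern.
\item For each pattern and each $\beta$, use binary search and Lemma~\ref{lem:phi}(ii) to find a candidate whose value is within $\delta$ of the least one.
\item Recover a configuration from the best candidate found, and compute its value $C$.
\item If $C<\gamma(A)-4\delta$, return the schedule that Theorem~\ref{thm:formula} builds from this configuration.
Otherwise return the cyclic schedule of $A$.
\end{enumerate}
\end{minipage}}
\caption{The approximation scheme, with $\delta=\epsilon L/29$.}\label{fig:alg}
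\end{figure}

\begin{theorem}\label{thm:fptas}
For every instance of $\MS$ and every $0<\epsilon\le1/2$, the algorithm {\sc Mixed}$(\epsilon)$ returns a schedule of makespan at most $(1+\epsilon)\opt$ in
\[
O\bigl(n+\min\{n,1/\epsilon\}\,\epsilon^{-2}\log^4(1/\epsilon)\bigr)
\]
time.
\end{theorem}
\begin{proof}
The function $\gamma$ is $1$-Lipschitz in $s(A)$.
By Lemmas~\ref{lem:bundle} and~\ref{lem:table}, the point chosen in Step~1 has $\gamma$-value at most $\Gamma+3\delta$, and therefore $\gamma(A)\le\Gamma+4\delta$.
If the algorithm stops in Step~1, then $\Gamma=\opt$, and the ratio follows from $L\le\opt$.

Otherwise consider a configuration of value $\Phi^*$, and apply Lemma~\ref{lem:bundle} to its labelings of $\mcF$ and $W$.
This keeps $\beta$ and changes each of $f,g_1,x,z$ by at most $2\delta$.
It raises $\mu(F)$ and $\mu(G)$ by at most $\delta$, since only jobs of size at most $\delta$ are relabeled.
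By Lemmas~\ref{lem:table}(i) and~\ref{lem:phi}(i), some candidate has value at most $\Phi^*+18\delta$.
Step~3 thus finds one of value at most $\Phi^*+19\delta$.
The recovered configuration has sums within $\delta$ of the points of this candidate, and maxima no larger than its bounds.
Hence $C\le\Phi^*+25\delta$.

If $C<\gamma(A)-4\delta$, then $C<\Gamma$.
So Theorem~\ref{thm:formula} applies, and the makespan is at most $\min\{\Gamma,\Phi^*+25\delta\}$.
If not, the makespan is at most $\gamma(A)\le\min\{\Gamma+4\delta,\Phi^*+29\delta\}$.
In both cases it is at most $\opt+29\delta\le(1+\epsilon)\opt$.

Bundling, expanding the labelings and building the schedule take $O(n)$ time.
Let $k=O(\min\{n,1/\epsilon\})$ bound the number of items in each set.
Consecutive patterns of the same kind differ in the permitted labels of one item, so all the tables take $O(kN^2\log^2N)$ time.
All candidate values are $O(L)$, so each of the $O(k)$ binary searches takes $O(N^2\log(1/\epsilon))$ time.
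Rebuilding the tree of the chosen pattern and recovering the labelings take $O(kN^2\log N)$ time.
Substituting $N=O(\epsilon^{-1}\log(1/\epsilon))$ gives the stated bound.
\end{proof}

For rational input, all numbers in the algorithm have polynomial length, so it is an FPTAS in the bit model as well.

\section{A reduction from three-way partition}\label{sec:hard}

In {\sc Three-Way Partition}, we are given $m$ positive integers with sum $3K$ and ask whether they can be split into three parts of sum $K$ each.
The classical dynamic program takes $O(mK^2)$ time.
Whether the exponent of $K$ can be lowered is stated as an open problem in \cite{BDW26}.

\begin{theorem}\label{thm:hard}
Let $0<c<1$. Suppose that $\MS$, restricted to integer sizes and three open-shop jobs, has an exact algorithm with running time $n^{O(1)}L^{2-c}$ or an FPTAS with running time $n^{O(1)}(1/\epsilon)^{2-c}$.
Then {\sc Three-Way Partition} can be solved in $m^{O(1)}K^{2-c}$ time.
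\end{theorem}
\begin{proof}
Let $D=4K$.
Create a flow-shop job for each given integer, and three more of sizes $3K$, $3K$ and $7K$.
Create open-shop jobs of sizes $q=6D$, $a=5D$ and $b=3D$.
Then $P=4D$, $p<2D$ and $L=18D$.

Put $C=18D$.
No subset of $\{J_a,J_b\}$ has total size $6D$, so $C<\Gamma$. Also $C<\theta=19D$.
By Theorem~\ref{thm:formula}, $\opt=C$ if and only if some configuration satisfies (C1)--(C6).

Here $\sigma=0$ and $d=e=D$.
In such a configuration, Lemma~\ref{lem:facts}(d) forces $X=\emptyset$ and $f=D$, and (C5) forces $Z=\emptyset$.
Then (C2) gives $g_2\le2D$ and (C3) gives $g_1\le D$.
So $(f,g_1,g_2)=(D,D,2D)$.
Conversely, these totals with $X=Z=\emptyset$ give $\alpha=5D$ and satisfy all six conditions.

In a partition of $\mcF$ with totals $4K,4K,8K$, the added job of size $7K$ lies in the third part.
Each of the other two parts then contains one added job of size $3K$.
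This leaves exactly $K$ in each part for the given integers.
Hence $\opt=72K$ if and only if the given instance is a yes-instance.
The optimum is an integer, so an FPTAS with $\epsilon=1/(73K)$ also decides the question.
\end{proof}

\section{Concluding remarks}\label{sec:end}

We have given an exact formula for the optimal makespan of $\MS$.
It yields a pseudo-polynomial exact algorithm and an FPTAS for all instances, which answers the question of Liu et al.\ \cite{Liu18}.
Since the problem is NP-hard, the guarantee $1+\epsilon$ cannot be replaced by exact optimality in polynomial time unless P\,=\,NP.

Two questions remain.
The first is whether the factor $\min\{n,1/\epsilon\}$ can be removed from Theorem~\ref{thm:fptas}; Theorem~\ref{thm:hard} is no obstacle to this.
The second is whether the proportionate mixed shop has an FPTAS for each fixed number of machines.
Our formula uses the single middle operation of the largest job, and the proof does not cover four or more machines.

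\end{document}
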